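# Sharp static-arbitrage lower bounds on basket options with lognormal and Gaussian-convex marginals

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the sharp static-arbitrage lower bound on a European basket call with positive weights and any number of assets, when the marginal law of each asset is known, has finite mean, and is a nondecreasing convex transform of a normal law. This covers lognormal marginals with arbitrary volatilities and maturity. The bound is the supremum of the prices of explicit portfolios that hold one long call and one short put per asset. A single joint distribution attains it at every strike, so the sum of the assets has a least element in convex order. Under a regularity condition, which lognormal laws satisfy, either a forward is optimal or the optimal strikes solve a convex program with one variable per asset. For the same class of marginals we show that the convolution bound on worst-case Value-at-Risk is sharp at every level. The proofs rest on a joint mixability theorem for non-monotone densities, obtained from a maximum principle for the heat equation.

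## 1 Introduction

We consider the problem of finding the lowest price of a European basket call that is consistent with the prices of vanilla options on its constituents. When calls of all strikes are quoted, these prices determine the marginal laws. The problem is then to find the dependence that makes the basket call cheapest. Its dual asks for the most valuable portfolio of vanilla options that sub-replicates the basket call.

The corresponding upper bound is well understood [5, 11, 14]. For positive weights, comonotonic assets attain it at every strike, and one call per asset suffices to enforce it. Peña, Vera and Zuluaga [14] formulate both bounds as linear programs when finitely many options are quoted. They reduce the upper bound to a closed formula, and point out that the sub-replication constraints have a different structure. The lower bound has indeed been harder to obtain. Hobson, Laurence and Wang [10] solve it for two assets, and [5, 15] treat one call per asset.

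With three or more assets there is no universal analogue of countermonotonicity. The obstacle is *joint mixability*, that is, deciding whether given laws can be coupled so that their sum is constant. Wang and Wang [16, 17] characterize it for monotone densities. Building on this, Bernard, Jiang and Wang [2] and Jakobsons, Han and Wang [12] derive lower bounds in convex order, which [12] proves sharp when all the densities are decreasing. The numerical results of [12] suggest that sharpness holds more widely. However, the hypothesis excludes the basic model of an asset price, the lognormal law. Recently, Abou Daya, Bernard and Vanduffel [1] solved three special cases of the basket problem. In lognormal examples they also found portfolios with two strikes per asset that are within 0.1% of optimal. They describe the characterization of the lower bound in arbitrary dimension as open.

We solve the problem for all baskets of lognormal assets with positive weights, and more generally whenever the weighted assets are integrable, nondecreasing convex transforms of normal variables (Theorems 4 and 5). No assumption is made on the number of assets or on their relative sizes and volatilities. The answer parallels the upper bound: one distribution is optimal at all strikes, and one *risk reversal* per asset takes the place of one call per asset. We also obtain the sharpness of the convolution bound of Blanchet, Lam, Liu and Wang [3] for these marginals (Corollary 9), and an extension of the mixability criterion of [17] (Corollary 10). Baskets with weights of both signs, and marginals of arbitrary shape, are outside our results.

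The form of the solution has clear antecedents. The inequality behind our portfolios is of the type used in [3, 8, 9]. The tail of the optimal distribution, where one asset is large and all others are small, appears in [2, 12, 16]. Our main contribution is the proof that the remaining central part can be mixed (Theorem 8). We let the means and variances of the underlying normal variables vary, and apply a maximum principle to the gain of a competing portfolio. This use of the heat equation is in the spirit of Borell's proof of the Ehrhard inequality [4] and of Eldan's stochastic localization [7]. No earlier mixability theorem is used.

The paper is organized as follows. Section 2 introduces the problem, the portfolios and the class of marginals. Section 3 states and proves the results. Section 4 gives a numerical illustration.

## 2 Static-arbitrage lower bounds via risk reversals

Let $n\ge2$, and let $X_i=w_iS_i$ be the value at maturity of the $i$-th position in the basket, with $w_i>0$. Interest rates are zero. The law $\mu_i$ of $X_i$ is given and has finite mean. We write $F_i$ for its distribution function and $q_i$ for its quantile function, and put
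$$C_i(k)=\mathbb E(X_i-k)^+,\qquad P_i(k)=\mathbb E(k-X_i)^+,\qquad B=\sum_i\mathbb EX_i .$$
For $x\in\mathbf R^n$ let $\Sigma x=x_1+\dots+x_n$. The lower static-arbitrage bound at strike $K$ is
$$\mathrm{LB}(K)=\min\Big\{\int(\Sigma x-K)^+\,d\pi\;:\;\pi\text{ has marginals }\mu_1,\dots,\mu_n\Big\}.\tag{L}$$

### 2.1 A family of sub-replicating portfolios

Given $a\in\mathbf R^n$ with $\Sigma a\le K$, define
$$L=K-\Sigma a,\qquad b_i=a_i+L=K-\sum_{j\ne i}a_j. \tag{1}$$
For each $i$, buy a call on $X_i$ with strike $b_i$ and sell a put with strike $a_i$. These $n$ risk reversals have the common width $L$, and their total price is
$$R_K(a)=\sum_{i=1}^n\big(C_i(b_i)-P_i(a_i)\big).$$
When $L=0$ the portfolio is a forward on the basket, with price $B-K$.

**Proposition 1** *The portfolio sub-replicates the basket call, so that $R_K(a)\le \mathrm{LB}(K)$. Moreover,*
$$R_K(a)=B-K-V(a),\qquad\text{where}\quad V(a):=\sum_i\int_{a_i}^{b_i}(1-F_i(x))\,dx-L. \tag{2}$$

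*Proof.* For all $x\in\mathbf R^n$,
$$\Sigma x-K=\sum_i\big[(x_i-b_i)^+-(a_i-x_i)^+\big]+\Big[\sum_i\min\{(x_i-a_i)^+,L\}-L\Big].$$
If some $x_i\ge b_i$, the last bracket is nonnegative, so the portfolio pays at most $\Sigma x-K$. Otherwise it pays at most zero. Taking expectations in the identity gives (2). □

### 2.2 Gaussian-convex marginals

Throughout, $Z$ is a standard normal variable with distribution function $N$ and density $\varphi$.

**Definition 2** Let $\psi:\mathbf R\to\mathbf R$ be convex and nondecreasing. The law of $\psi(Z)$ is

- *Gaussian-convex* if it has finite mean;
- *smooth* if $\psi\in C^2$ and $\psi'>0$;
- *regular* if it has both properties and $\psi(z)/z\to\infty$ as $z\to+\infty$.

**Remark 3** Every nondegenerate lognormal or shifted lognormal law is regular. The Gaussian-convex class is much larger. Ehrhard's inequality [6] states that
$$N^{-1}\big(\gamma(\lambda A+(1-\lambda)A')\big)\ge\lambda N^{-1}(\gamma(A))+(1-\lambda)N^{-1}(\gamma(A'))$$
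for a Gaussian measure $\gamma$, convex sets $A,A'$ of positive measure, and $\lambda\in(0,1)$. Apply it to the sublevel sets of a convex function of a Gaussian vector. It shows that $q\circ N$ is convex, where $q$ is the quantile function of that random variable. Hence every integrable convex function of a Gaussian vector has a Gaussian-convex law. For example, $X_i$ may be noncentral chi-square, an arithmetic average of Black–Scholes prices, or a positively weighted sub-basket of lognormal assets with known correlations.

## 3 Lower bound given Gaussian-convex marginals

Our main result is the following.

**Theorem 4** *Assume $\mu_1,\dots,\mu_n$ are Gaussian-convex.*

**(i)** *For every $K\in\mathbf R$,*
$$\mathrm{LB}(K)=\sup_{\Sigma a\le K}\ \sum_{i=1}^n\Big[C_i\Big(K-\sum_{j\neq i}a_j\Big)-P_i(a_i)\Big].$$

**(ii)** *There is a distribution $\pi^*$ that solves* (L) *for all $K$ simultaneously. Consequently, $\pi^*$ minimizes $\int g(\Sigma x)\,d\pi$ over all couplings of the $\mu_i$, for every convex $g:\mathbf R\to\mathbf R$.*

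We first treat regular marginals, for which the solution can be described more precisely. Section 3.2 deduces the general case.

### 3.1 Special case: regular marginals

With $b$ as in (1), define
$$t_i=1-F_i(b_i),\qquad M=1-\Sigma t,\qquad c_j=F_j(a_j)-\sum_{i\ne j}t_i. \tag{3}$$
These are functions of $a$ and $K$. Let $e_i$ denote the $i$-th unit vector.

**Theorem 5** *Assume $\mu_1,\dots,\mu_n$ are regular. There is a number $K_*<B$ with the following properties.*

**(a)** *If $K\le K_*$, then $\mathrm{LB}(K)=B-K$.*

**(b)** *If $K>K_*$, then the program*
$$\begin{array}{ll}\min\limits_a&\Sigma a\\ \text{s.t.}&c_j(a)\ge0,\quad j=1,\dots,n\\ &\Sigma a\le K\end{array}\tag{4}$$
*has a convex feasible set and a unique solution $a(K)$. This solution satisfies $c(a(K))=0$, and*
$$\mathrm{LB}(K)=R_K(a(K))>B-K.$$

**(c)** *The curve $a(\cdot)$ extends continuously to $K_*$. Let $L(k),b(k),t(k)$ be the values of* (1) *and* (3) *along it. Then* (L) *is solved for all $K$ by*
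$$\pi^*=\pi_0+\sum_{i=1}^n\int_{K_*}^\infty\delta_{a(k)+L(k)e_i}\,\big(-dt_i(k)\big),\tag{5}$$
*where $\pi_0$ is a measure on $\{\Sigma x=K_*\}$ whose $j$-th marginal is the restriction of $\mu_j$ to $(a_j(K_*),b_j(K_*)]$.*

**Remark 6** One need not know $K_*$ to use the theorem. If (4) has a solution $a$, the bound is $\max\{B-K,R_K(a)\}$. Otherwise it is $B-K$.

The theorem also applies to a finite set of quotes generated by regular marginals. If $K>K_*$ and the quotes include the forwards and the $2n$ strikes $a_i(K),b_i(K)$, then the lower-bound linear program of [14] has value $R_K(a(K))$. Further vanilla quotes from these marginals cannot improve it.

The proof has two key components, Lemma 7 and Theorem 8, which we prove in Section 3.4. Both concern smooth marginals and a fixed $K$.

In that setting $\psi_i$ maps $\mathbf R$ onto an interval $(\ell_i,\infty)$, with $\ell_i\ge-\infty$. On this interval $G_i=\psi_i^{-1}$ is concave, $F_i=N\circ G_i$, and the density $\rho_i$ is continuous and positive. Put
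$$\mathcal D=\{a:\ \Sigma a\le K,\ a_j>\ell_j\text{ for all }j\}.$$
Since every $t_i$ is positive, any $a$ with $\Sigma a\le K$ and $c(a)\ge0$ lies in $\mathcal D$. Differentiating (2) gives $\nabla V=c$. On $\mathcal D$, the Hessian $H$ of $V$ has entries
$$H_{jk}=\frac{\partial c_j}{\partial a_k}=\rho_j(a_j)\mathbf 1_{\{j=k\}}-\sum_{i\notin\{j,k\}}\rho_i(b_i).\tag{6}$$

**Lemma 7** *Assume the marginals are smooth, and fix $j$. The set $\{a\in\mathcal D:c_j(a)\ge0\}$ is convex. If $a,a'\in\mathcal D$ satisfy $c_j(a)=0$ and $c_j(a')\ge0$, then*
$$\nabla c_j(a)\cdot(a'-a)\ge0,$$
*and the inequality is strict if $c_j(a')>0$.*

For $a\in\mathcal D$ define the signed measures
$$\nu_j=\mu_j|_{(a_j,b_j]}+c_j\,\delta_{a_j}.$$
Each has total mass $M$. From (2) we get
$$\sum_j\int(x-a_j)\,d\nu_j=V+LM,\qquad\text{equivalently}\qquad\sum_j\int x\,d\nu_j-KM=V.\tag{7}$$

**Theorem 8** *Assume the marginals are smooth, $a\in\mathcal D$, and $c(a)\ge0$. Then there is a nonnegative measure $\pi$ with marginals $\nu_1,\dots,\nu_n$ such that*
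$$\int|\Sigma x-K|\,d\pi=|V(a)|.$$
*In particular, if $V(a)=0$ then $\pi$ is concentrated on $\{\Sigma x=K\}$.*

*Proof of Theorem 5.* Call $a$ *stable* for the strike $K$ if $\Sigma a\le K$, $V(a)<0$, $c(a)=0$, and $H(a)$ is positive semidefinite. Since $V=0$ when $L=0$, a stable point has $L>0$.

*Step 1: at a stable point, $H$ is positive definite and $H^{-1}$ has nonnegative entries.* Suppose $y^{\mathrm T}Hy=0$ with $y\neq0$, and put $\alpha_j=|y_j|$. The off-diagonal entries of $H$ are nonpositive, so $\alpha^{\mathrm T}H\alpha\le0$. Hence $H\alpha=0$. By Lemma 7, $c(a+s\alpha)\le0$ for $0\le s\le L/\Sigma\alpha$. Thus $V$ is nonincreasing along this segment, and it vanishes at the end. This contradicts $V(a)<0$. Finally, a positive definite matrix with nonpositive off-diagonal entries (a Stieltjes matrix) has a nonnegative inverse.

*Step 2: a barrier.* Fix $K_1$. We claim that, for all large $A$,
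$$K\le K_1,\quad \Sigma a\le K,\quad a_j=\min_i a_i=-A\quad\Longrightarrow\quad c_j(a)<0.\tag{8}$$
Indeed, $b_i\le K_1+(n-1)A$, and regularity gives $G_i(x)=o(x)$ as $x\to\infty$. Hence $t_i\ge N(-o(A))$. On the other hand, $\psi_j$ lies above its tangent at $0$, so
$$F_j(-A)\le N\big(-(A+\psi_j(0))/\psi_j'(0)\big).$$
This proves (8).

*Step 3: a stable point exists.* Fix $K_0>B$. As $A\to\infty$ we have $R_{K_0}(-A,\dots,-A)\to0$. By (2), $V(-A,\dots,-A)<0$ for large $A$. Minimize $V$ over the simplex $\{a:a_j\ge-A\text{ for all }j,\ \Sigma a\le K_0\}$. A minimizer has $V<0$, and therefore $L>0$. By (8) it has no coordinate equal to $-A$. It is an interior minimizer, and hence stable.

*Step 4: continuation in $K$.* By Step 1 and the implicit function theorem, this point lies on a $C^1$ curve $a(K)$ of stable points. Let $(K_*,K^*)$ be the maximal interval of such a curve. We have $\partial c_j/\partial K=\sum_{i\ne j}\rho_i(b_i)>0$. Along the curve, therefore,
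$$a'=-H^{-1}\frac{\partial c}{\partial K}\le0,\qquad b_i'\ge1,\qquad \frac{dV}{dK}=-M=-\mu_1((a_1,b_1])<0.\tag{9}$$

Suppose $K^*<\infty$. By (8), the curve is bounded below as $K\uparrow K^*$, so it converges. The limit has $c=0$, hence lies in $\mathcal D$. It also has $V<0$ and $H$ positive semidefinite. It is thus stable, and the curve can be extended. This contradiction shows that $K^*=\infty$.

For $K_*<K<K_0$ we have $a(K)\ge a(K_0)$ and $\Sigma a(K)\le K$. Hence $K_*$ is finite, and $a(K)$ has a limit $a(K_*)$ as $K\downarrow K_*$. At this limit $c=0$ and $V\le0$. If $V<0$, the curve could again be extended. So $V=0$, and Theorem 8 provides the measure $\pi_0$ in (c).

*Step 5: the distribution (5) is optimal.* We first check its $j$-th marginal. Since $b_j(k)$ increases continuously to $\infty$, the term $i=j$ contributes the restriction of $\mu_j$ to $(b_j(K_*),\infty)$. Since $\sum_{i\ne j}t_i(k)=F_j(a_j(k))$ decreases continuously to $0$, the terms $i\ne j$ contribute its restriction to $(-\infty,a_j(K_*)]$. The measure $\pi_0$ supplies the rest.

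Let $K\ge K_*$, and consider the portfolio with strikes $a(K),b(K)$. The support of $\pi_0$ and the points $a(k)+L(k)e_i$ with $k\le K$ lie in $\prod_j[a_j(K),b_j(K)]$ and have sum at most $K$. At these points the portfolio and the basket call both pay zero. For $k>K$, the portfolio pays
$$b_i(k)-b_i(K)-\sum_{j\ne i}\big(a_j(K)-a_j(k)\big)=k-K,$$
and so does the basket call. By Proposition 1, $\pi^*$ is optimal and $\mathrm{LB}(K)=R_K(a(K))$. For $K>K_*$ this exceeds $B-K$, because $V<0$.

Under $\pi^*$ the sum is at least $K_*$ and is not constant. This gives (a), the optimality of $\pi^*$ for $K\le K_*$, and $K_*<B$.

*Step 6: the program (4).* Its feasible set is convex by Lemma 7. If $K>K_*$ and $a'$ is feasible, the same lemma gives $H(a'-a(K))\ge0$, with $H$ evaluated at $a(K)$. By Step 1, $a'\ge a(K)$. Thus $a(K)$ is the unique solution. □

### 3.2 General case: Gaussian-convex marginals

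*Proof of Theorem 4.* Let $\eta_k$ be a smooth probability density supported in $[0,1/k]$, and put
$$\psi_i^k(z)=\int\psi_i(z-y)\,\eta_k(y)\,dy+\frac{\exp(z)}k .$$
The law of $\psi_i^k(Z)$ is regular. The integral lies between $\psi_i(z-1)$ and $\psi_i(z)$, and $\psi_i$ has an affine minorant. Dominated convergence gives
$$\epsilon_k:=\sum_i\mathbb E|\psi_i^k(Z)-\psi_i(Z)|\to0.$$

By Theorem 5 there are standard normal variables $Z_1^k,\dots,Z_n^k$ such that $(\psi_i^k(Z_i^k))_i$ is optimal at all strikes for the approximating marginals. Let $\pi^k$ be the law of $(\psi_i(Z_i^k))_i$, which is a coupling of the $\mu_i$. The payoffs of the basket call and of the risk reversals are 1-Lipschitz in each coordinate. Hence
$$\int(\Sigma x-K)^+d\pi^k\le\sup_{\Sigma a\le K}R_K(a)+2\epsilon_k\qquad\text{for all }K.$$

The $\pi^k$ have fixed integrable marginals. So a subsequence converges weakly to a coupling $\pi^*$, and the integrals on the left converge. Together with Proposition 1, this proves (i) and the optimality of $\pi^*$ for all $K$. Finally, among random variables with equal means, the ordering of all call prices is equivalent to the convex order. □

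### 3.3 Quantile bounds and joint mixability

For $p\in[0,1)$, the right $p$-quantile of a random variable $Y$ is $\inf\{y:\mathbb P(Y\le y)>p\}$. By [3, Theorem 2], for any marginals and any coupling, the right $p$-quantile of $\Sigma X$ is at most the *convolution bound*
$$W_p=\inf_{t\ge0,\ \Sigma t<1-p}\ \frac1{1-p-\Sigma t}\sum_{i=1}^n\int_{p+\Sigma t-t_i}^{1-t_i}q_i(u)\,du .$$
For $n\ge3$, that theorem gives sharpness when the densities are all decreasing, or all increasing, beyond their $p$-quantiles, or under a mutual exclusivity condition.

**Corollary 9** *If the marginals are Gaussian-convex, then for every $p\in[0,1)$ some coupling makes the right $p$-quantile of $\Sigma X$ equal to $W_p$.*

*Proof.* First let $p=0$. We may assume that $K:=W_0$ is finite. Take any $a$ with $\Sigma a\le K$, and define $t$ by (3). If $\Sigma t\ge1$, then $V(a)\ge L(\Sigma t-1)\ge0$. Otherwise
$$V(a)=\sum_i\int_0^{1-t_i}(q_i-a_i)^+du-LM\ \ge\ \sum_i\int_{\Sigma t-t_i}^{1-t_i}q_i\,du-KM\ \ge\ 0 .$$
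By Theorem 4, $\mathrm{LB}(K)=B-K$. Hence $\Sigma x\ge K$ almost surely under $\pi^*$.

For $p>0$, the upper tail of $\mu_i$ of mass $1-p$, normalized, is the law of $\psi_i(T(Z))$, where $T(z)=N^{-1}(p+(1-p)N(z))$. The map $T$ is convex by Lemma 11 below, so these tail laws are Gaussian-convex. By the case $p=0$, they can be coupled with sum at least $W_p$. Use this coupling on an event of probability $1-p$, and couple the lower parts arbitrarily on its complement. □

**Corollary 10** *Let $t_1,\dots,t_n>0$ with $\Sigma t<1$. Define $l_j,r_j$ by $N(l_j)=\Sigma t-t_j$ and $N(r_j)=1-t_j$. Let $Z_j$ be standard normal conditioned on $[l_j,r_j]$, and let $\psi_j$ be continuous, convex and nondecreasing on that interval. Then the laws of the $\psi_j(Z_j)$ are jointly mixable if and only if*
$$\sum_j\psi_j(l_j)+\max_j\big(\psi_j(r_j)-\psi_j(l_j)\big)\le\sum_j\mathbb E\,\psi_j(Z_j).\tag{10}$$

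*Proof.* Necessity follows by considering outcomes in which one variable is close to its maximum.

For sufficiency, let $K$ be the right side of (10), and put $a_j=\psi_j(l_j)$. The case $L=0$ is trivial. Otherwise choose convex $C^2$ functions $\psi_j^k$ on $\mathbf R$, with positive derivative, such that
$$\psi_j^k(l_j)=a_j,\qquad\psi_j^k(r_j)=a_j+L,\qquad\psi_j^k\to\psi_j\ \text{ on }[l_j,r_j).$$
To construct them, interpolate $\psi_j$ linearly on a fine grid, and raise the value at $r_j$ to $a_j+L$, as (10) permits. Then extend linearly, mollify, add a small multiple of $z$, and restore the two endpoint values by an affine map.

For the laws of $\psi_j^k(Z)$ we have $c(a)=0$, and $\nu_j/M$ is the law of $\psi_j^k(Z_j)$. By (7), $V/M\to0$. Theorem 8 gives couplings of the $\nu_j/M$ with $\mathbb E|\Sigma X-K|\to0$. A weak limit has constant sum. □

The same argument can be run with all $t_j\uparrow1/n$ as $k\to\infty$. The $Z_j$, rescaled to $[0,1]$, then become uniform. Laws with decreasing densities on bounded intervals are convex transforms of the uniform law, so we recover the criterion of Wang and Wang [17] for them. An analytic proof of such results was asked for in [18, Open Problem 2].

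### 3.4 Proofs of Lemma 7 and Theorem 8

We begin with a convexity property of the normal law.

**Lemma 11** *For $d\ge1$, the set $\Omega_d=\{z\in\mathbf R^d:\sum_iN(z_i)<1\}$ is convex, and $\Lambda_d(z)=N^{-1}(\sum_iN(z_i))$ is convex on it. For $p\in[0,1)$, the map $T(z)=N^{-1}(p+(1-p)N(z))$ is convex.*

*Proof.* Define $\kappa$ on $(0,1)$ by $\kappa(N(z))=-z/\varphi(z)$. Then $\kappa(1-u)=-\kappa(u)$, and $\kappa\ge0$ on $(0,\frac12]$. Moreover, $u\kappa(u)$ is decreasing. For $u\ge\frac12$ this is clear. For $u=N(-x)$ with $x>0$, it follows from
$$u\kappa(u)=\frac{xN(-x)}{\varphi(x)}=\int_0^\infty\exp\Big(-y-\frac{y^2}{2x^2}\Big)dy.$$

We claim that
$$\sum_{i=0}^d\kappa(u_i)y_i^2\ge0\qquad\text{whenever }u_i>0,\quad\sum_{i=0}^du_i=1,\quad\sum_{i=0}^dy_i=0.\tag{11}$$
This is immediate if all $u_i\le\frac12$. Otherwise, say, $u_0>\frac12$. Put $u=1-u_0$. Monotonicity and the Cauchy–Schwarz inequality give
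$$\sum_{i\ge1}\kappa(u_i)y_i^2\ \ge\ u\kappa(u)\sum_{i\ge1}\frac{y_i^2}{u_i}\ \ge\ \kappa(u)y_0^2=-\kappa(u_0)y_0^2,$$
which proves (11).

Let $w(s)=\Lambda_d(z+sh)$. Differentiating $N(w)=\sum_iN(z_i+sh_i)$ twice at $s=0$ gives
$$\varphi(w)w''=w\varphi(w)(w')^2-\sum_iz_i\varphi(z_i)h_i^2 .$$
The right side is the sum in (11), with $u_0=N(-w)$, $y_0=-\varphi(w)w'$, $u_i=N(z_i)$ and $y_i=\varphi(z_i)h_i$. So $\Lambda_d$ has a positive semidefinite Hessian. Convexity of $\Omega_d$ and $\Lambda_d$ now follows by induction, because $\Omega_1=\mathbf R$ and
$$\Omega_{d+1}=\{(z,\zeta):z\in\Omega_d,\ \Lambda_d(z)+\zeta<0\}.$$

Finally, with $u=N(-z)$, the same differentiation gives
$$\varphi(T)\,T''=(1-p)\,\varphi(z)^2\,\big[(1-p)\kappa((1-p)u)-\kappa(u)\big]\ge0.\qquad\square$$

*Proof of Lemma 7.* Put $z(a)=(-G_i(b_i))_{i\ne j}$. Each component is a convex function of $a$. The set $\Omega_{n-1}$ is convex and is preserved by decreasing coordinates. Hence $\mathcal D_j=\{a\in\mathcal D:z(a)\in\Omega_{n-1}\}$ is convex. Outside $\mathcal D_j$ we have $c_j<0$.

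Since $\Lambda_{n-1}$ is convex and increasing in each coordinate, the function
$$g_j(a)=G_j(a_j)-\Lambda_{n-1}(z(a))$$
is concave on $\mathcal D_j$. It has the same sign as $c_j=N(G_j(a_j))-N(\Lambda_{n-1}(z(a)))$. At a zero of $c_j$ we have $\nabla c_j=\varphi(G_j(a_j))\nabla g_j$. Both assertions follow from the concavity of $g_j$. □

We prove Theorem 8 through its dual. Call $f=(f_1,\dots,f_n)$ a *subhedge* if $f_j\in C^1(\mathbf R)$, $0\le f_j'\le1$, and
$$\sum_jf_j(x_j)\le(\Sigma x-K)^+\qquad\text{for all }x\in\mathbf R^n.$$
Given a subhedge, put
$$U(a)=\sum_j\int f_j\,d\nu_j.$$
Let $D_\alpha$ denote differentiation in $a$ along a direction $\alpha\ge0$. The terms involving $\rho_j(a_j)$ cancel between the two parts of $\nu_j$, and we obtain
$$D_\alpha U=\sum_jf_j'(a_j)c_j\alpha_j-\sum_i(D_\alpha t_i)\Big[f_i(b_i)+\sum_{j\ne i}f_j(a_j)\Big].$$
Here $D_\alpha t_i\ge0$. Each bracket is nonpositive, because $b_i+\sum_{j\ne i}a_j=K$. Thus
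$$D_\alpha U\ge\sum_jf_j'(a_j)c_j\alpha_j,\qquad D_\alpha V=\sum_jc_j\alpha_j.\tag{12}$$

**Lemma 12** *Assume the marginals are smooth, $a\in\mathcal D$, and $c(a)\ge0$. Suppose there is a nonzero $\alpha\ge0$ such that $c_j(a)=0$ and $(H\alpha)_j\le0$ whenever $\alpha_j>0$. Then $U(a)\le V(a)$ for every subhedge.*

*Proof.* Follow the segment $a+s\alpha$, for $0\le s\le L/\Sigma\alpha$. If $\alpha_j>0$, Lemma 7 shows that $c_j\le0$ on the whole segment. By (12) and $f_j'\le1$, the difference $U-V$ is nondecreasing along it.

At the start, $M\ge0$. At the end the intervals $(a_j,b_j]$ are empty, so $M=c_j\le0$ for any $j$ with $\alpha_j>0$. Hence $M=0$ at some point of the segment. At that point,
$$U=\sum_j\int\big(f_j(x)-f_j(a_j)\big)\,d\nu_j\le\sum_j\int(x-a_j)\,d\nu_j=V .$$
Here we used (7) and the fact that both integrands vanish at the possibly negative atom $a_j$. It follows that $U\le V$ at the start. □

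*Proof of Theorem 8.* Denote the given point by $a^0$, its width by $L^0$, and the corresponding values of $U,V$ by $U^0,V^0$. The proof has four steps.

*Step 1: reduction to subhedges.* By (7), every coupling $\pi$ of the $\nu_j$ satisfies $\int(\Sigma x-K)\,d\pi=V^0$. It therefore suffices to show that the minimum of $\int(\Sigma x-K)^+d\pi$ is at most $(V^0)^+$.

By transport duality on compact spaces [13], this minimum is attained. It equals the supremum of $\sum_j\int f_j\,d\nu_j$ over continuous functions satisfying $\sum_jf_j(x_j)\le(\Sigma x-K)^+$ on $\prod_j[a_j,b_j]$. For $j=1,\dots,n$ in turn, replace $f_j$ by
$$x_j\mapsto\inf\Big\{(\Sigma x-K)^+-\sum_{i\ne j}f_i(x_i)\Big\},\qquad x_j\in\mathbf R,$$
where the other coordinates range over the current domains of the $f_i$. The new functions dominate the old ones, are nondecreasing and 1-Lipschitz, and satisfy the constraint on $\mathbf R^n$. Convolving them with the densities $\eta_k$ of Section 3.2 gives subhedges, at an arbitrarily small loss.

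It thus suffices to fix a subhedge $f$ and prove that
$$U^0\le(V^0)^+.\tag{13}$$

*Step 2: an auxiliary maximization.* For $m\in\mathbf R^n$ and $v\in(0,1]^n$, replace $\mu_j$ by the law of
$$X_j=\psi_j(m_j+\sqrt{v_j}\,Z).$$
These laws are smooth, with the same $\ell_j$. We now regard $U,V,c$ as functions of $\theta=(a,m,v)$, with $a$ in the compact simplex
$$\Delta=\{a:a\ge a^0,\ \Sigma a\le K\}\subset\mathcal D.$$
They are continuous. They are also uniformly bounded, since $[a_j,b_j]\subset[a_j^0,a_j^0+L^0]$.

For fixed $a$, each of $U$ and $V$ is a constant plus a sum of terms of the form $\mathbb E\,h_j(m_j+\sqrt{v_j}Z)$, with $h_j$ bounded and measurable. Each such term $u(m_j,v_j)$ is smooth and satisfies the heat equation
$$\frac{\partial u}{\partial v_j}=\frac12\,\frac{\partial^2u}{\partial m_j^2}.\tag{14}$$

Fix $\delta>0$, and put $\chi(y)=\frac12\big(y+\sqrt{y^2+\delta^2}\big)$, so that $y^+\le\chi(y)\le y^++\delta$. For $\varepsilon\in(0,1)$, maximize
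$$\Psi(\theta)=U-\chi(V)+\delta\sum_j\big[(a_j-a_j^0)-m_j^2+2(1-v_j)\big]$$
over the closed set
$$\{\theta\in\Delta\times\mathbf R^n\times[\varepsilon,1]^n:\ c(\theta)\ge0\}.$$
This set contains the original data, $a=a^0$, $m=0$, $v=(1,\dots,1)$. Because of the terms $-m_j^2$, a maximizer $\theta_\varepsilon$ exists, and its $m$-component is bounded independently of $\varepsilon$. Comparison with the original data gives
$$U^0-(V^0)^+\le(U-V^+)(\theta_\varepsilon)+\delta(L^0+2n+1).$$
Since $\delta$ is arbitrary, (13) will follow once we show, for fixed $\delta$, that
$$\liminf_{\varepsilon\to0}\,(U-V^+)(\theta_\varepsilon)\le0.\tag{15}$$

*Step 3: at $\theta_\varepsilon$, either $U\le V^+$, or $v_j=\varepsilon$ for all but at most one $j$.* There are three cases.

**(a)** Suppose $L=0$. Then $\nu_j=M\delta_{a_j}$ with $M\ge0$, and $\Sigma a=K$. So $U=M\sum_jf_j(a_j)\le0$.

**(b)** Suppose $L>0$ and the set $J=\{j:c_j=0\}$ is nonempty. Apply Ville's theorem of the alternative to the symmetric matrix $(H_{jk})_{j,k\in J}$. It gives a nonzero $\alpha\ge0$, supported in $J$, such that either $(H\alpha)_j>0$ for all $j\in J$, or $(H\alpha)_j\le0$ for all $j\in J$.

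Under the first alternative, $(a+s\alpha,m,v)$ is feasible for small $s>0$. Since $c_j\alpha_j=0$ for every $j$, (12) gives $D_\alpha\Psi\ge\delta\,\Sigma\alpha>0$. This contradicts maximality. So the second alternative holds, and Lemma 12 gives $U\le V$.

**(c)** Suppose $L>0$ and all $c_j>0$. Assume that two indices have $v_j>\varepsilon$. Choose a nonzero vector $\xi$, supported on these two indices, with $\xi\cdot\nabla_mV=0$. Keep $a$ fixed and consider the curve
$$m_j(s)=m_j+s\xi_j,\qquad v_j(s)=v_j-s^2\xi_j^2 .$$
It is feasible for all small $|s|$. By (14), the second derivatives of $U$ and $V$ along it vanish at $s=0$. The first derivative of $V$ vanishes by the choice of $\xi$. Hence the second derivative of $\chi(V)$ vanishes as well, and
$$\frac{d^2\Psi}{ds^2}\Big|_{s=0}=\delta\sum_j(-2\xi_j^2+4\xi_j^2)>0.$$
This contradicts maximality. So at most one index has $v_j>\varepsilon$.

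*Step 4: vanishing variances.* If $U\le V^+$ at $\theta_\varepsilon$ along some sequence $\varepsilon\to0$, then (15) holds. Otherwise, by Step 3, we may relabel the assets and pass to a sequence along which $v_j=\varepsilon\to0$ for $j\ge2$, while $a$, $m$ and $v_1$ converge.

At each $\theta_\varepsilon$, let $\pi$ be any coupling of the nonnegative measures $\nu_j$. Then
$$U\le\int(\Sigma x-K)^+d\pi,\qquad V=\int(\Sigma x-K)\,d\pi.\tag{16}$$
Let $\hat X_j$ and $\hat x_j$ be the projections of $X_j$ and $\psi_j(m_j)$ onto $[a_j,b_j]$. Since $c_j\le F_j(a_j)$, the measure $\nu_j$ is dominated by the law of $\hat X_j$. Therefore
$$d_j:=\int|x-\hat x_j|\,d\nu_j\le\mathbb E\min\{L^0,|X_j-\psi_j(m_j)|\},$$
and $d_j\to0$ whenever $v_j\to0$.

Suppose first that $v_1\to0$. By (16),
$$U\le M(\Sigma\hat x-K)^++\Sigma d\le V^++2\,\Sigma d,$$
and (15) follows.

Suppose instead that $v_1$ has a positive limit. Then so does $t_1$. For $j\ge2$, the constraint $c_j\ge0$ implies
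$$N\Big(\frac{G_j(a_j)-m_j}{\sqrt\varepsilon}\Big)\ge t_1,\qquad\text{where }G_j=\psi_j^{-1}.$$
Hence $\psi_j(m_j)\le a_j$ in the limit, so $\hat x_j-a_j\to0$. On the support of $\pi$ we have $x_1\le b_1=K-\sum_{j\ge2}a_j$ and $x_j\ge a_j$. By (16),
$$U\le\sum_{j\ge2}\int(x-a_j)\,d\nu_j\le\sum_{j\ge2}(d_j+\hat x_j-a_j)\to0 .$$
This proves (15), and with it the theorem. □

## 4 Some numerical results

To illustrate Theorem 5, take three lognormal assets, each with forward price 1 and total volatility $\sigma\sqrt T=s$. Consider the at-the-money call on their sum, so that $K=B=3>K_*$. By uniqueness and symmetry, all coordinates of the solution of (4) are equal. Their common value $a$ is the least positive root of
$$N\Big(\frac{\ln a}{s}+\frac s2\Big)=2N\Big(-\frac{\ln(3-2a)}{s}-\frac s2\Big).$$
The optimal portfolio sells a put with strike $a$ and buys a call with strike $3-2a$ on each asset. Table 1 gives rounded values, together with the comonotonic upper bound $3(2N(s/2)-1)$. In both cases the bound $(B-K)^+$ obtained from forwards alone is zero.

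Table 1: Sharp bounds for an at-the-money call on three lognormal assets

| $s$ | Put strike | Call strike | Lower bound | Upper bound |
|---|---|---|---|---|
| 0.5 | 0.43 | 2.13 | 0.042 | 0.592 |
| 1.0 | 0.21 | 2.57 | 0.378 | 1.149 |
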